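\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{que}[thm]{Question}
\newtheorem{cor}[thm]{Corollary}

\title{Zeros of the convolutions arising from discrete unitary invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Geneson averaged the characteristic polynomial of a product of $d$ matrix sums over signed permutations and obtained a convolution of polynomials. For $d\le 2$ it preserves nonnegative real zeros. We show that this fails for $d\ge3$ in every degree at least $3$. Nevertheless, for inputs with nonnegative real zeros and for every $d$, the output has a nonnegative zero of maximum modulus, and the $R$-transform inequality of Marcus, Spielman and Srivastava and of Gribinski and Marcus still holds. For arbitrary complex inputs, we bound all zeros of the output in terms of the moduli of the input zeros. The bound is asymptotically sharp when the input zeros are nonnegative.
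\end{abstract}

Geneson \cite{gen}, extending Marcus \cite{marc}, proved the following formula. Let $A_j,D_j\in\mathbb{C}^{n_j\times n_{j+1}}$ for $j=0,\dots,d-1$, with indices modulo $d$. After a cyclic shift we may assume that $n=n_0$ is the least $n_j$. Let $p=\sum_i a_ix^{n-i}$ and $q=\sum_i b_ix^{n-i}$ be the characteristic polynomials of $\prod_jA_j$ and $\prod_jD_j$. Then the characteristic polynomial of $\prod_j(S_jA_jS_{j+1}^{-1}+D_j)$, averaged over all signed permutation matrices $S_j$, is
\begin{equation}\label{conv}
p\boxplus q=\sum_{k=0}^nx^{n-k}\sum_{i=0}^k a_ib_{k-i}\prod_{j=0}^{d-1}\frac{(n_j)_k}{(n_j)_i(n_j)_{k-i}},
\end{equation}
where $(N)_k=N(N-1)\cdots(N-k+1)$. This operation is commutative and associative, with identity $x^n$.

For $d=1$ it is Walsh's additive convolution \cite{walsh}, and for $d=2$ it is the rectangular additive convolution. The basic bound on their largest zeros is an $R$-transform inequality. It is due to Marcus, Spielman and Srivastava \cite{mss} for $d=1$ and for $d=2$ with $n_0=n_1$, and to Gribinski and Marcus \cite{gm} for $d=2$ in general. Refinements for $d=1$ appear in \cite{lr,ksy,yu}. All of these results concern convolutions with real zeros. The operation \eqref{conv} also fits the algebraic framework of \cite{mmpw}, where it is shown that isomorphic convolutions can behave very differently with respect to zeros. In this paper we consider the following problem.

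\begin{prob}
Where are the zeros of $p\boxplus q$ when $d\ge3$?
\end{prob}

We need some notation for the answer. For $p=\prod_{i=1}^n(x-\lambda_i)$, let $\rho(p)=\max_i|\lambda_i|$, $|p|=\prod_i(x-|\lambda_i|)$ and $\tilde p(z)=\prod_i(1-\lambda_iz)$. Define
\[
M_p(z)=-\frac{z\tilde p'(z)}{\tilde p(z)}=\sum_{k\ge1}\Big(\sum_i\lambda_i^k\Big)z^k,\qquad W(\kappa)=\prod_{j=0}^{d-1}\Big(1+\frac{\kappa}{n_j}\Big).
\]
Suppose that $p\ne x^n$ and that all power sums $\sum_i\lambda_i^k$ are nonnegative. By Pringsheim's theorem $\rho(p)$ is a zero of $p$, and $M_p$ increases from $0$ to $\infty$ on $[0,1/\rho(p))$. So we can define $C_p$ on $[0,\infty)$ by
\[
C_p\big(zW(M_p(z))\big)=M_p(z)\qquad(0\le z<1/\rho(p)).
\]
We set $C_{x^n}=0$.

\begin{thm}\label{main}
Let $d\ge1$, let $p_1,\dots,p_r$ be monic complex polynomials of degree $n$, and put
\[
q=p_1\boxplus\dots\boxplus p_r,\qquad C=\sum_{s=1}^rC_{|p_s|},\qquad B=\inf_{\eta>0}\frac{W(C(\eta))}{\eta}.
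\]
\begin{enumerate}
\item[(a)] Every zero of $q$ has modulus at most $B$.
\item[(b)] If every $p_s$ has only nonnegative real zeros, then the power sums of the zeros of $q$ are nonnegative, $\rho(q)$ is a zero of $q$, and
\[
C_q(\eta)\le C_{p_1}(\eta)+\dots+C_{p_r}(\eta)\quad\text{for all }\eta>0.
\]
\item[(c)] Under the hypothesis of (b), let $q_m$ be the convolution of $p_1^m,\dots,p_r^m$ for the dimensions $mn_0,\dots,mn_{d-1}$. Then $\rho(q_m)\to B$ as $m\to\infty$.
\end{enumerate}
\end{thm}

For $d=1$, the function $C_p(\eta)/(n\eta)$ is the $R$-transform. For $d=2$, the quantity $\Theta_\alpha(p)$ of \cite{gm} equals $\alpha(n_0+n_1+2C_p(\eta))$ with $\eta=1/(4n_0n_1\alpha^2)$. Thus (b) extends the inequalities of \cite{mss,gm} to all $d$. To our knowledge, (a) for complex zeros is new already for $d=2$.

In Section \ref{formula} we place $\boxplus$ in a larger family that is suitable for induction. In Section \ref{perron} we show that the zeros need not be real and prove the statement about power sums. Section \ref{bound} proves the inequalities. Section \ref{sharp} proves (c) and gives an application to random covers of hypergraphs.

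\section{A formula for $p_1\boxplus\dots\boxplus p_r$}\label{formula}

Fix a finite set $J$ and nonempty subsets $e_1,\dots,e_r$ of $J$, not necessarily distinct. The \emph{nodes} are the elements of the disjoint union of $J$ and $[r]$. A \emph{link} is a pair $\ell=(j,s)$ with $j\in e_s$. It joins the nodes $j$ and $s$, and it carries a variable $x_\ell$ at $j$ and a variable $y_\ell$ at $s$. With one more variable $z$, put
\[
h_j=\sum_{s:\,j\in e_s}x_{js},\qquad u_s=z\prod_{j\in e_s}y_{js}.
\]
For a vector $(k_s)$, we write $k(j)=\sum_{s:\,j\in e_s}k_s$.

Given nonnegative integers $N=(N_\ell)$, define a $\mathbb{C}[z]$-linear functional $\Lambda$ on the polynomials of degree at most $N_\ell$ in each of $x_\ell$ and $y_\ell$ by
\[
\Lambda\Big(\prod_\ell x_\ell^{k_\ell}y_\ell^{k'_\ell}\Big)=\prod_\ell\delta_{\{k_\ell=k'_\ell\}}(-1)^{k_\ell}\binom{N_\ell}{k_\ell}^{-1}.
\]
This is a version of the classical apolar form. Yu \cite{yu} uses a similar encoding of the case $d=1$.

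A \emph{system} consists of $N$ and a product
\[
F=\prod_{j\in J}(1-h_j)^{m_j}\prod_{s=1}^rf_s(u_s),\qquad f_s(u)=\prod_{i=1}^{m_s}(1-\lambda_{si}u),
\]
where $\lambda_{si}\in\mathbb{C}$, the $m_a$ are nonnegative integers, and $m_a\le N_\ell$ whenever $\ell$ is a link at the node $a$. We write $Z(z)=\Lambda F$.

\begin{lem}\label{expand}
If $f_s(u)=\sum_kf_{s,k}u^k$, then
\begin{equation}\label{Z}
Z(z)=\sum_{0\le k_s\le m_s}\ \prod_{j\in J}(m_j)_{k(j)}\prod_{s=1}^r\frac{f_{s,k_s}z^{k_s}}{\prod_{j\in e_s}(N_{js})_{k_s}}.
\end{equation}
In particular, if $J=e_s=\{0,\dots,d-1\}$, $m_j=N_{js}=n_j$ and $f_s=\tilde p_s$ for all $j,s$, then $Z=\tilde q$, where $q=p_1\boxplus\dots\boxplus p_r$.
\end{lem}

\begin{proof}
The coefficient of $\prod_sx_{js}^{k_s}$ in $(1-h_j)^{m_j}$ is $(-1)^{k(j)}(m_j)_{k(j)}/\prod_sk_s!$, where $s$ ranges over the indices with $j\in e_s$. This gives \eqref{Z}. The second statement follows by iterating \eqref{conv}.
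\end{proof}

\begin{lem}\label{slot}
Let $v,w$ be the two variables of a link $\ell$, in either order, and let $\Lambda'$ be the functional with $N_\ell$ lowered by one. If $G$ is in the domain of $\Lambda$ and $\deg_vG<N_\ell$, then
\[
\Lambda(vG)=\Lambda'\Big(-\frac{\partial_wG}{N_\ell}\Big),\qquad\Lambda G=\Lambda'\Big(G-\frac{w\,\partial_wG}{N_\ell}\Big).
\]
\end{lem}

\begin{proof}
Both arguments of $\Lambda'$ have degree less than $N_\ell$ in $v$ and in $w$. On monomials, the identities reduce to $\binom{N-1}{k-1}=\frac kN\binom Nk$ and $\binom{N-1}{k}=\frac{N-k}N\binom Nk$ with $N=N_\ell$.
\end{proof}

Call a monomial \emph{admissible at the node $a$} if it is a product of distinct variables at $a$, with at most one factor when $a\in J$, and $m_a<N_\ell$ for the link $\ell$ of each factor. The monomial $1$ is admissible.

The next two sections estimate $\Lambda(\mu F)/\Lambda F$ for admissible $\mu$. The inductions are modeled on the deletion recurrences for matching and independence polynomials \cite{hl,ss,wwf}. Those recurrences treat a single graph or hypergraph, whereas $Z$ is an average, and averaging need not preserve zero-free regions.

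\section{Nonreal zeros and a dominant real zero}\label{perron}

For a positive integer $N$, let $E_Nf(u)=f(u)-uf'(u)/N$. The next lemma is a standard rank-one computation.

\begin{lem}\label{rank}
Let $f=\prod_{i=1}^m(1-\lambda_iu)$ with $\lambda_i\ge0$ and $m\le N$. There are $\gamma_i,c_i\ge0$ such that, with $g_i=\prod_{l\ne i}(1-\gamma_lu)$,
\[
E_Nf=\prod_{i=1}^m(1-\gamma_iu),\qquad-\frac{f'}N=\sum_{i=1}^mc_ig_i.
\]
\end{lem}

\begin{proof}
Let $D=\operatorname{diag}(\lambda_i)$ and $w=(\sqrt{\lambda_i/N})_i$. The matrix $A=D-ww^T$ is positive semidefinite because $m\le N$. Put $g=w^T(I-uD)^{-1}w=-f'/(Nf)$. Then $\det(I-uA)=f\cdot(1+ug)=E_Nf$ and $w^T(I-uA)^{-1}w=g/(1+ug)=-f'/(NE_Nf)$. Take for $\gamma_i$ the eigenvalues of $A$, and for $c_i$ the squared coordinates of $w$ in an orthonormal eigenbasis.
\end{proof}

\begin{cor}
The operation $\boxplus$ preserves the class of monic degree $n$ polynomials with only nonnegative real zeros if and only if $d\le2$ or $n\le2$.
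\end{cor}

\begin{proof}
For $d=1$ the zeros are real by \cite{walsh}, and they are nonnegative because the coefficients alternate in sign. The case $d=2$ is proved in \cite{gm}, and the case $n=1$ is trivial. For $n=2$, the discriminant of $p\boxplus q$ is the sum of the discriminants of $p$ and $q$ and the nonnegative number $(2-4\prod_j(1-1/n_j))a_1b_1$.

Now let $d,n\ge3$, $p=x^{n-3}(x-1)^3$ and $q=x^{n-1}(x-\epsilon)$. By \eqref{conv}, the reversal of $p\boxplus q$ is $(1-z)^3-\epsilon zg(z)$, where $g=E_{n_0}\cdots E_{n_{d-1}}(1-z)^3$.

Suppose that $f$ is as in Lemma \ref{rank}, with all $\lambda_i\le1$, and vanishes to order $k$ at $1$. Then $E_Nf=f\cdot(1+\frac1N\sum_i\frac{\lambda_iu}{1-\lambda_iu})$ is positive on $[0,1)$, so all $\gamma_i\le 1$, and it vanishes to order $\max(k-1,0)$ at $1$. Hence $g(1)>0$. Substitute $z=1-\epsilon^{1/3}\zeta$ in $(1-z)^3-\epsilon zg(z)$ and divide by $\epsilon$. As $\epsilon\downarrow0$ the result tends to $\zeta^3-g(1)$, so by Hurwitz's theorem there are nonreal zeros for small $\epsilon>0$.
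\end{proof}

Call a power series in $z$ \emph{positive} if all of its coefficients are nonnegative. If $X$ is positive and $X(0)=0$, then $1/(1-X)$ is positive.

\begin{lem}\label{pos}
If all $\lambda_{si}\ge0$ and $\mu$ is admissible, then $\Lambda(\mu F)/\Lambda F$ is positive.
\end{lem}

\begin{proof}
At $z=0$ we have $\Lambda F=1$, while $\Lambda(x_\ell F)$ and $\Lambda(u_sF)$ vanish whenever they are defined. We induct on $\sum_\ell N_\ell$. We may assume that $\mu$ contains a variable of some link $\ell=(j,s)$.

Suppose first that $\mu=y_\ell\mu'$. If $m_j=0$, then $\Lambda(\mu F)=0$. Otherwise put $F'=F/(1-h_j)$ and $\nu=m_j/N_\ell\le1$. By Lemma \ref{slot},
\[
\frac{\Lambda(\mu F)}{\Lambda F}=\frac{\nu\Lambda'(\mu'F')}{\Lambda'F'-\Lambda'((h_j-\nu x_\ell)F')}.
\]
With $N_\ell$ lowered by one, $F'$ is a system for which $\mu'$ is admissible. So is every variable that has a nonzero coefficient in $h_j-\nu x_\ell$, since $\nu<1$ implies $m_j-1<N_\ell-1$. Divide the numerator and denominator by $\Lambda'F'$ and apply the induction hypothesis.

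Suppose next that $\mu=x_\ell$. Apply Lemma \ref{rank} to $f_s$ and $N_\ell$, and obtain $F_i$ from $F$ by replacing $f_s$ with $g_i$, omitting factors equal to $1$. By Lemma \ref{slot},
\[
\frac{\Lambda(x_\ell F)}{\Lambda F}=\sum_i\frac{c_i\,\Lambda'((u_s/y_\ell)F_i)}{\Lambda'F_i-\Lambda'(\gamma_iu_sF_i)}.
\]
With $N_\ell$ lowered by one, $F_i$ is a system for which $u_s/(zy_\ell)$ is admissible. If $\gamma_i>0$, then $\deg g_i=\deg E_{N_\ell}f_s-1\le N_\ell-2$, so $u_s/z$ is admissible too. The induction hypothesis applies again.
\end{proof}

\begin{cor}\label{pf}
If all $\lambda_{si}\ge0$, then $-zZ'/Z$ is positive.
\end{cor}

\begin{proof}
Let $F_{si}=F/(1-\lambda_{si}u_s)$ and $X_{si}=\lambda_{si}\Lambda(u_sF_{si})/\Lambda F_{si}$. By Lemma \ref{pos}, $X_{si}$ is positive. Moreover $X_{si}(0)=0$ and $-zZ'/Z=\sum_{s,i}X_{si}/(1-X_{si})$.
\end{proof}

Together with Lemma \ref{expand} and Pringsheim's theorem, this proves the first two assertions of Theorem \ref{main}(b).

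\section{Extending the $R$-transform inequality}\label{bound}

Let $\psi(t)=t/(1-t)$ for $0\le t<1$, and let $\psi(t)=\infty$ for $t\ge1$. We consider systems with complex $\lambda_{si}$, together with numbers $\kappa_1,\dots,\kappa_r>0$ such that for every $s$,
\begin{equation}\label{H}
\sum_{i=1}^{m_s}\psi(U_s|\lambda_{si}|)\le\kappa_s,\qquad\text{where }U_s=\prod_{j\in e_s}\frac{m_j+\kappa(j)}{N_{js}+\kappa_s}.
\end{equation}

We begin with \emph{pure} systems, in which $f_s=(1-\lambda_su)^{m_s}$ for all $s$. Set $z=1$ and $h_s=\lambda_su_s$, so that $F=\prod_a(1-h_a)^{m_a}$ with $a$ ranging over all nodes. If $v$ is the variable of $\ell$ at $a$, let $h_{a\ell}=v\,\partial_vh_a$ be the term of $h_a$ that contains $v$.

Suppose that each variable $v$ is assigned a number $\bar v>0$. For a polynomial $G$, let $\bar G$ be its value at these numbers after each coefficient is replaced by its modulus. A \emph{certificate} for $(N,m)$ is such an assignment, together with numbers $\kappa_\ell>0$, that satisfies:
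\begin{enumerate}
\item[(i)] $\bar x_\ell\bar y_\ell=\kappa_\ell/(N_\ell+\kappa_\ell)$ for every link $\ell$;
\item[(ii)] if $m_a\ge1$, then $\bar h_a<1$ and $m_a\bar h_{a\ell}\le\kappa_\ell(1-\bar h_a)$ for every link $\ell$ at $a$.
\end{enumerate}
This definition does not require $m_a\le N_\ell$. A certificate remains one when entries of $m$ are lowered. We write $1_a$ and $1_\ell$ for unit vectors.

\begin{lem}\label{move}
Let $v$ be the variable of $\ell$ at $a$, and suppose that $1\le m_a\le N_\ell$. A certificate for $(N,m)$ can be turned into one for $(N-1_\ell,m-1_a)$ by changing only $\bar v$.
\end{lem}

\begin{proof}
Multiply $\bar v$ by $c=(N_\ell+\kappa_\ell)/(N_\ell-1+\kappa_\ell)$. This gives (i), and it remains to check (ii) at $a$ when $m_a\ge2$. The new value of $1-\bar h_a$ is
\[
1-\bar h_a-(c-1)\bar h_{a\ell}\ge(1-\bar h_a)\Big(1-\frac{\kappa_\ell}{m_a(N_\ell-1+\kappa_\ell)}\Big)\ge c\,\frac{m_a-1}{m_a}(1-\bar h_a),
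\]
where the last inequality is equivalent to $m_a\le N_\ell$. Since each $\bar h_{a\ell'}$ is multiplied by at most $c$, condition (ii) follows.
\end{proof}

\begin{lem}\label{ratio}
In a pure system, let $\mu$ be admissible at $a$. For every certificate for $(N,m+1_a)$, we have $|\Lambda(\mu F)|\le\bar\mu\,|\Lambda F|$.
\end{lem}

\begin{proof}
We induct on $\sum_\ell N_\ell$, and we may assume that $\mu=v\mu'$ for a variable $v$. Let $\ell$ be the link of $v$, let $w$ be its other variable, and let $b$ be its other end. If $m_b=0$, then $\Lambda(\mu F)=0$. Otherwise put $F'=F/(1-h_b)$ and $\nu=m_b/N_\ell\le 1$. Then $F'$ is a pure system with parameters $(N-1_\ell,m-1_b)$, and Lemma \ref{slot} gives
\[
\Lambda(vF)=\nu\Lambda'\big((h_{b\ell}/w)F'\big),\qquad\Lambda F=\Lambda'F'-\Lambda'\big((h_b-\nu h_{b\ell})F'\big).
\]

Since $m_a+1\le N_\ell$, Lemma \ref{move} applied at $a$ gives a certificate for $(N-1_\ell,m)$ with the same values at $b$. All monomials occurring in $h_{b\ell}/w$ and in $h_b-\nu h_{b\ell}$ are admissible at $b$ for $F'$, because $\nu<1$ implies $m_b-1<N_\ell-1$. By induction,
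\[
|\Lambda(vF)|\le\frac{\nu\bar h_{b\ell}}{\bar w}|\Lambda'F'|,\qquad|\Lambda F|\ge(1-\bar h_b+\nu\bar h_{b\ell})|\Lambda'F'|.
\]
Conditions (ii) and (i) for the original certificate give
\[
\frac{\nu\bar h_{b\ell}}{1-\bar h_b+\nu\bar h_{b\ell}}\le\frac{\kappa_\ell}{N_\ell+\kappa_\ell}=\bar v\bar w.
\]
Therefore $|\Lambda(vF)|\le\bar v|\Lambda F|$.

If $\mu'\ne1$, then $a\in[r]$ and $b\in J$, so $h_{b\ell}=w$. Lemma \ref{slot} gives $\Lambda(\mu F)=\nu\Lambda'(\mu'F')$ and $\Lambda(vF)=\nu\Lambda'F'$. This time apply Lemma \ref{move} to the original certificate at $b$. We obtain a certificate for $(N-1_\ell,m-1_b+1_a)$ with the same values at $a$. By induction, $|\Lambda(\mu F)|\le\bar\mu'|\Lambda(vF)|\le\bar\mu|\Lambda F|$.
\end{proof}

\begin{cor}\label{pure}
If a pure system satisfies \eqref{H}, then $Z(1)\ne0$ and $|Z'(1)|\le|Z(1)|\sum_s\kappa_s$.
\end{cor}

\begin{proof}
Take $\kappa_{js}=\kappa_s$, $\bar x_{js}=\kappa_s/(m_j+\kappa(j))$ and $\bar y_{js}=(m_j+\kappa(j))/(N_{js}+\kappa_s)$. Then (i) holds, and (ii) holds at $j$ because $1-\bar h_j=m_j/(m_j+\kappa(j))$. At $s$ we have $\bar h_s=U_s|\lambda_s|$, so (ii) is \eqref{H}.

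If $m_a\ge1$, let $F_a=F/(1-h_a)$. Lemma \ref{ratio} gives $|\Lambda(h_aF_a)|\le\bar h_a|\Lambda F_a|$, and hence $|\Lambda F|\ge(1-\bar h_a)|\Lambda F_a|$. Removing the factors of $F$ one at a time, with the same certificate, shows that $\Lambda F\ne0$. Finally, summing over the $s$ with $m_s\ge 1$,
\[
|Z'(1)|\le\sum_sm_s|\Lambda(h_sF_s)|\le\sum_sm_s\psi(\bar h_s)|\Lambda F|\le|Z(1)|\sum_s\kappa_s.\qedhere
\]
\end{proof}

To reduce general systems to pure ones, we prove a complex version of the pinching argument in \cite{mss}. We use the Grace--Walsh--Szeg\H{o} theorem in the following form.

\begin{lem}\cite{rs}\label{gws}
If a symmetric multiaffine polynomial has a zero with all coordinates in a closed disc, then it has a zero $(\lambda,\dots,\lambda)$ with $\lambda$ in that disc.
\end{lem}

\begin{lem}\label{mean}
If $|\alpha_1|,|\alpha_2|<1$, then, with principal square roots,
\[
\big|1-\sqrt{1-\alpha_1}\sqrt{1-\alpha_2}\big|\le1-\sqrt{(1-|\alpha_1|)(1-|\alpha_2|)}.
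\]
\end{lem}

\begin{proof}
Let $H(w)=(\cos^2\theta/w_1+\sin^2\theta/w_2)^{-1}$. Put $w_i=1-\alpha_i$, $\sigma_i=1-|\alpha_i|$ and $\tau_i=1+|\alpha_i|$. Then $1/w_i$ lies in the disc with diameter $[1/\tau_i,1/\sigma_i]$. Averaging and inverting shows that $H(w)$ lies in the disc with diameter $[H(\sigma),H(\tau)]$. Harmonic means are at most arithmetic means, so $H(\sigma)+H(\tau)\le2$. Therefore $|1-H(w)|\le1-H(\sigma)$. Now average over $\theta$, using the identity $\frac2\pi\int_0^{\pi/2}H(w)\,d\theta=\sqrt{w_1}\sqrt{w_2}$. This is elementary for $w_i>0$ and extends to $\operatorname{Re}w_i>0$ by analytic continuation.
\end{proof}

\begin{lem}\label{pinch}
Let $L(\lambda_1,\dots,\lambda_m)$ be symmetric and multiaffine, and let $\kappa>0$. Suppose that $\partial L/\partial\lambda_1\ne0$ whenever $\sum_{i\ge2}\psi(|\lambda_i|)\le\kappa+1$. If $L$ has a zero in $K=\{\sum_i\psi(|\lambda_i|)\le\kappa\}$, then it has a zero in $K$ with all coordinates equal.
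\end{lem}

\begin{proof}
Since $K$ is compact, we can choose a zero in $K$ that minimizes $\sum_i\psi(t_i)^2$, where $t_i=|\lambda_i|$. By Lemma \ref{gws} it suffices to show that all $t_i$ are equal.

Suppose that $t_1\ne t_2$, and define $c\in(\max(t_1,t_2),1)$ by $\psi(c)=\psi(t_1)+\psi(t_2)+1$. Equivalently $\frac1{1-c}=\frac1{1-t_1}+\frac1{1-t_2}$, which gives $(c-t_1)(c-t_2)=(1-c)^2$. With the other coordinates fixed, write $L=L_0+L_1(\lambda_1+\lambda_2)+L_2\lambda_1\lambda_2$. By hypothesis $L_1+L_2\zeta\ne0$ for $|\zeta|\le c$. Thus $L_1\neq0$, and $\gamma=-L_2/L_1$ satisfies $|\gamma|<1/c$. Put
\[
\lambda=\frac{1-\sqrt{1-\gamma\lambda_1}\sqrt{1-\gamma\lambda_2}}{\gamma},
\]
or $\lambda=(\lambda_1+\lambda_2)/2$ if $\gamma=0$. Then $2\lambda-\gamma\lambda^2=\lambda_1+\lambda_2-\gamma\lambda_1\lambda_2$, so replacing both $\lambda_1$ and $\lambda_2$ by $\lambda$ gives another zero of $L$.

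The function $g(t)=1-\sqrt{(1-tt_1)(1-tt_2)}$ is convex on $[0,1/c]$ and $g(0)=0$, so $g(t)/t$ is nondecreasing. By Lemma \ref{mean}, reading $g(0)/0$ as $g'(0)$,
\[
|\lambda|\le\frac{g(|\gamma|)}{|\gamma|}\le c\,g(1/c)=c-\sqrt{(c-t_1)(c-t_2)}=2c-1.
\]
Hence $2\psi(|\lambda|)\le\psi(c)-1=\psi(t_1)+\psi(t_2)$. The new zero lies in $K$ and has a strictly smaller sum of squares, a contradiction.
\end{proof}

\begin{thm}\label{general}
If a system satisfies \eqref{H}, then $Z(1)\ne0$ and
\[
\operatorname{Re}\Big(-\frac{Z'(1)}{Z(1)}\Big)\le\sum_s\kappa_s.
\]
\end{thm}

\begin{proof}
Let $\kappa=\sum_s\kappa_s$. We first prove by induction on $\sum_sm_s$ that
\begin{equation}\label{L}
L:=cZ(1)+Z'(1)\ne0\quad\text{whenever }\operatorname{Re}c>\kappa.
\end{equation}
For pure systems this follows from Corollary \ref{pure}. Suppose that $L=0$. We show that for any one $s$, the numbers $\lambda_{s1},\dots,\lambda_{sm_s}$ can be made equal while keeping \eqref{H} and $L=0$. Doing this for each $s$ in turn gives a contradiction.

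If $m_s=0$ there is nothing to do. If $m_j=0$ for some $j\in e_s$, then by \eqref{Z} the polynomial $Z$ does not depend on the $\lambda_{si}$, and we set them to $0$. Otherwise \eqref{Z} gives
\[
\frac{\partial Z}{\partial\lambda_{s1}}=-z\,Z_*(z)\prod_{j\in e_s}\frac{m_j}{N_{js}}.
\]
Here $Z_*$ belongs to the system obtained by deleting $\lambda_{s1}$ and lowering $m_j$ and $N_{js}$ by one for all $j\in e_s$. So $\partial L/\partial\lambda_{s1}$ is a nonzero multiple of $(c+1)Z_*(1)+Z_*'(1)$.

In the smaller system, replace $\kappa_s$ by $\kappa_s+1$. All of $U_1,\dots,U_r$ then keep their original values. By induction, $\partial L/\partial\lambda_{s1}\ne0$ whenever $\sum_{i\ge2}\psi(U_s|\lambda_{si}|)\le\kappa_s+1$. Since $L$ is symmetric and multiaffine in the variables $U_s\lambda_{s1},\dots,U_s\lambda_{sm_s}$, Lemma \ref{pinch} makes them equal. This proves \eqref{L}.

Condition \eqref{H} persists when all $\lambda_{si}$ are multiplied by $t\in(0,1]$. So \eqref{L} shows that $\operatorname{Re}(-tZ'(t)/Z(t))\le\kappa$ for every such $t$ with $Z(t)\ne0$. If $Z(1)$ were zero, the left side would tend to $+\infty$ as $t\uparrow1$.
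\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a) and (b)]
Summands equal to $x^n$ can be discarded, and if none remain there is nothing to prove. Fix $\eta>0$, and let $\kappa_s=C_{|p_s|}(\eta)>0$, $\kappa=C(\eta)$ and $z_0=\eta/W(\kappa)$. For $|\zeta|\le z_0$, take the system in Lemma \ref{expand} with $f_s(u)=\tilde p_s(\zeta u)$, so that $Z(z)=\tilde q(\zeta z)$.

Here $U_s=W(\kappa)/W(\kappa_s)$, so $U_s|\zeta|\le\eta/W(\kappa_s)$. The right side is the point of $[0,1/\rho(p_s))$ at which $M_{|p_s|}$ equals $\kappa_s$. Hence \eqref{H} holds, and Theorem \ref{general} gives $\tilde q(\zeta)\ne0$. Thus $\rho(q)<1/z_0=W(C(\eta))/\eta$, which proves (a).

Under the hypothesis of (b), $M_q$ is increasing on $[0,z_0]$ by Corollary \ref{pf}, and $M_q(z_0)\le\kappa$ by Theorem \ref{general}. If $\kappa'=C_q(\eta)$ exceeded $\kappa$, we would have $\kappa'=M_q(\eta/W(\kappa'))\le M_q(z_0)\le\kappa$, a contradiction.
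\end{proof}

\section{Sharpness and covers of hypergraphs}\label{sharp}

For a power series $G$ with $G(0)=1$, let $\mathcal{M}G=-zG'/G$. Let $T_N$ multiply the coefficient of $z^k$ by $(N)_k/N^k$. The next lemma is a form of the convergence of finite free cumulants to free cumulants, due to Arizmendi and Perales \cite{ap}. We include a proof for formal series.

\begin{lem}\label{limit}
Let $a$ be a positive integer and let $G_1,G_2,\dots$ be power series with constant term $1$. Then $m^{-1}\mathcal{M}G_m$ has a coefficientwise limit $X$ if and only if $m^{-1}\mathcal{M}(T_{ma}G_m)$ has a coefficientwise limit $Y$. In that case $Y(z)=X(z(1+Y(z)/a))$.
\end{lem}

\begin{proof}
Let $N=ma$ and $\mathcal{M}G_m=\sum_{h\ge1}c_hz^h$. Obtain $G^{(i)}$ from $G_m$ by multiplying the coefficient of $z^k$ by $(N-i)_k/N^k$, and put $Y_i=\mathcal{M}G^{(i)}$. Comparing coefficients gives
\[
(N-i)G^{(i+1)}=(N-i+Y_i)G^{(i)},\qquad Y_iG^{(i)}=\sum_{h\ge1}c_h\frac{(N-i)_h}{N^h}z^hG^{(i+h)}.
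\]
Therefore
\[
\frac{Y_i}m=\sum_{h\ge1}\frac{c_h}mz^h\prod_{l=i}^{i+h-1}\Big(1+\frac{Y_l-l}{ma}\Big).
\]
For fixed $i$, the coefficient of $z^k$ on the right is $(1+o(1))c_k/m$ plus terms that involve only lower coefficients. Under either hypothesis, induction on $k$ shows that $c_k/m$ converges and that the coefficient of $z^k$ in $Y_i/m$ converges to a limit independent of $i$. Letting $m\to\infty$ gives the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
The bound in (a) for $q_m$ equals $B$ for every $m$. So it suffices to show that $\rho_*=\liminf\rho(q_m)$ is at least $B$.

Let $T=T_{mn_0}\cdots T_{mn_{d-1}}$, and choose polynomials $G_{s,m}$ of degree at most $mn$ with $TG_{s,m}=\tilde p_s^{\,m}$. By \eqref{conv}, $\tilde q_m=T(\prod_sG_{s,m})$. Applying Lemma \ref{limit} $d$ times shows that $m^{-1}\mathcal{M}G_{s,m}$ tends to a series $X_s$ with $M_{p_s}=X_s(zW(M_{p_s}))$. Thus $X_s$ is the Taylor series of $C_{p_s}$. Since $\mathcal{M}$ takes products to sums, $d$ more applications show that $M_{q_m}/m$ tends to a series $Y$ with
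\begin{equation}\label{Y}
Y(z)=C\big(zW(Y(z))\big).
\end{equation}

By (b), the coefficient of $z^k$ in $Y$ lies between $0$ and $n\rho_*^k$. So $Y$ is analytic and nonnegative on $[0,1/\rho_*)$, where $1/0=\infty$. The function $C$ is analytic on $[0,\infty)$, because each $zW(M_{p_s}(z))$ has positive derivative. Hence \eqref{Y} holds on all of $[0,1/\rho_*)$. For $z>0$ in this interval and $\eta=zW(Y(z))$, it gives $1/z=W(C(\eta))/\eta\ge B$. Therefore $\rho_*\ge B$.
\end{proof}

Now regard $e_1,\dots,e_r$ as the edges of a hypergraph on $J$. A \emph{random $n$-cover} has vertex set $J\times[n]$ and edges $e_{si}=\{(j,\pi_{js}(i)):j\in e_s\}$ for $s\in[r]$ and $i\in[n]$, where the $\pi_{js}$ are independent uniform permutations of $[n]$.

\begin{cor}\label{cover}
Suppose that all edges have size at most $d$ and all vertices have degree at most $\Delta$, where $d,\Delta\ge2$. If the complex weights $\lambda_{si}$ satisfy $|\lambda_{si}|<\frac{(d-1)^{d-1}}{(\Delta-1)d^d}$, then
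\[
\mathbb{E}\sum_{R}\ \prod_{e_{si}\in R}(-\lambda_{si})\ne0,
\]
where $R$ ranges over the matchings of a random $n$-cover.
\end{cor}

\begin{proof}
Independent uniform subsets of $[n]$ of sizes $k_s$, one for each edge at $j$, are pairwise disjoint with probability $(n)_{k(j)}/\prod_s(n)_{k_s}$. By \eqref{Z}, the expectation is $Z(1)$ for the system with $m_j=m_s=N_{js}=n$. We have
\begin{equation}\label{inf}
\inf_{0<t<1}\frac{(1+(\Delta-1)t)^d}{t}=\frac{(\Delta-1)d^d}{(d-1)^{d-1}},
\end{equation}
so there is $t\in(0,1)$ with $|\lambda_{si}|(1+(\Delta-1)t)^d\le t$ for all $s,i$. With $\kappa_s=n\psi(t)$ we get $U_s\le(1+(\Delta-1)t)^d$. Thus \eqref{H} holds and Theorem \ref{general} applies.
\end{proof}

When all weights are equal, the case of graphs follows from the work of Hall, Puder and Sawin \cite{hps}, and the case $n=1$ for uniform hypergraphs is due to Wan, Wang and Fan \cite{wwf}.

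\begin{cor}
Let $d,r\ge2$ and $n_0=\dots=n_{d-1}=n$. If $p_1,\dots,p_r$ are monic of degree $n$ with all zeros in the closed unit disc, then
\[
\rho(p_1\boxplus\dots\boxplus p_r)\le\frac{(r-1)d^d}{(d-1)^{d-1}}.
\]
No smaller constant works for all $n$.
\end{cor}

\begin{proof}
Apply Corollary \ref{cover} with $e_s=J=\{0,\dots,d-1\}$ and $\Delta=r$, taking as weights the zeros of the $p_s$ divided by a number $x$ of modulus greater than the stated bound. By Lemma \ref{expand}, the convolution does not vanish at $x$. For sharpness, apply Theorem \ref{main}(c) with $n=1$ and $p_s=x-1$. Then $B$ is the left side of \eqref{inf} with $\Delta=r$.
\end{proof}

Theorem \ref{main} shows that, for prescribed moduli, nonnegative zeros are asymptotically the worst case. We do not know whether this holds in every fixed degree.

\begin{que}
Is $\rho(p_1\boxplus\dots\boxplus p_r)\le\rho(|p_1|\boxplus\dots\boxplus|p_r|)$ for all dimensions $n_0,\dots,n_{d-1}$ and all monic complex $p_1,\dots,p_r$ of degree $n$?
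\end{que}

\end{document}
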